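# The Price of Fairness Across Overlapping Groups in Survival Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a single risk score can serve $k$ overlapping groups when accuracy is measured by Harrell's concordance index (C-index) within each group. Scores do not vary with time, but they may be randomized and are otherwise unrestricted. Suppose that each group has a score of its own with C-index at least some fixed value in $(1/2,1)$. We prove that the best worst-group C-index that can be guaranteed, over all survival distributions, is $1/2+\exp(-\Theta(\sqrt k))$. A linear program that post-processes the group-specific scores attains this order.

We then determine the cost of requiring only that no group be ranked worse than chance. In the worst case, this requirement multiplies the overall advantage over chance by $(\sqrt3/2)^k$, up to a factor $O(k)$. The hard instances for the first result use rare events and covariate-dependent censoring. The second rate holds even without censoring.

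Both losses come from comparing patients inside their own groups. If group members are instead compared with the whole population, the first loss is at most a factor $6k$ and the second disappears.

## 1. Introduction

Survival models are often used to put people in order, for example to decide which patients to treat first. The quality of such an order is usually measured by the C-index, the fraction of comparable pairs of patients that are ordered correctly. A natural fairness goal is a high C-index in every group of interest. These groups overlap, since each patient has an age, a sex, a race, and so on.

For a loss that is an average over individual patients, overlap creates no inherent conflict among groups defined by covariates. A predictor that is optimal at every covariate value is optimal for all groups at once. Survival losses are different because they *couple* patients through comparisons. Hu and Chen (2024) identify this coupling as the main obstacle to using distributionally robust optimization (DRO) for fair survival analysis. They work around it by comparing each patient with a reference sample from the whole population, and they observe a tradeoff between accuracy and fairness in experiments. They leave open what the right formulation of DRO is for a coupled loss.

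This raises a basic question: *with unlimited data and model capacity, how much accuracy does fairness cost when the loss is coupled?* We answer it for the C-index, in the worst case over distributions, as a function of the number of groups $k$.

1. **The worst-group value (Theorem 1).** Each group may have its own score with C-index $0.99$, while no single score exceeds $1/2+e^{-c\sqrt k}$ in all groups. Conversely, any such group-specific scores can be combined to reach $1/2+e^{-C\sqrt k}$ in all groups. We also find how the exponent depends on the groups' accuracy, provided that it is bounded away from perfect.
2. **The cost of doing no harm (Theorem 3).** Requiring a C-index of at least $1/2$ in each group can multiply the overall advantage over chance by as little as $(k+2)(\sqrt3/2)^k$. A fraction $\frac1{20}(\sqrt3/2)^k$ can always be kept.
3. **The choice of reference set (Theorem 4).** If group members are compared with everyone, the worst-group advantage falls by at most a factor $6k$, and doing no harm is free.

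All three results concern scores that do not vary with time. The negative results apply to every training method that outputs such a score, even one that knows the distribution and the groups. The positive results use group membership and randomization. Our hard instances with a high C-index use heavy covariate-dependent censoring, and Section 6 shows that some censoring is necessary for them.

**Related work on fair survival analysis and ranking.** DRO was developed as a tool for fairness by Hashimoto et al. (2018) and, for named groups, by Sagawa et al. (2020). Hu and Chen (2024) and Kim et al. (2026) apply it to survival models. Zhang and Weiss (2022) measure fairness by comparing each group's members with the whole population. Wang et al. (2026) study within-group and cross-group concordance, and Narasimhan et al. (2020) study such pairwise criteria for general ranking. These papers supply metrics and training methods. Our question is which values of such metrics are attainable at all.

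The closest earlier results are qualitative. Nowak-Vila et al. (2023) show that pairwise comparisons of survival curves can form cycles, so that the optimal score can depend on the population. Blum and Lykouris (2020) and Rothblum and Yona (2021) exhibit non-decomposable losses for which no predictor is optimal for all groups. We are not aware of earlier matching bounds on the size of this conflict for a ranking loss.

**Origins of the techniques.** Deciding whether two patients share a group is the set disjointness problem of communication complexity. The $\sqrt k$ in Theorem 1 has the same source as the quantum complexity of that problem (Razborov, 2003). We use approximating polynomials for OR (Nisan and Szegedy, 1994; Buhrman et al., 1999) and the pattern matrix method (Sherstov, 2011). Polynomial approximation of decision lists goes back at least to Klivans and Servedio (2006). The number $2/\sqrt3$ is the known factorization norm of the $2\times2$ disjointness matrix (Livshits, 1995), and the link between such norms and discrepancy is developed by Linial and Shraibman (2009). Our contribution is the reduction, in both directions, between these tools and fair ranking.

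**Outline.** Section 2 gives background. Section 3 treats the worst-group value, Section 4 the cost of doing no harm, and Section 5 the choice of reference set. Section 6 discusses scope and open questions. The proofs of the theorems are in the appendices.

## 2. Background

We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless marked otherwise, and all sets and functions are measurable.

### 2.1 Survival Analysis Setup

A patient has covariates $X\in\mathcal X$, a survival time $T$, and a censoring time $C$, with $T$ and $C$ independent given $X$. We observe $X$, $Y=\min(T,C)$, and $\Delta=\mathbf 1\{T\le C\}$.

An ordered pair of independent patients is *comparable* if $\Delta=1$ and $Y<Y'$. Let $\Pi$ be the law of $(X,X')$ given that the pair is comparable. Under $\Pi$, the first patient is known to have had the event earlier.

A *risk score* is a real-valued function $r(x,\omega,\xi)$. The random seed $\omega$ is shared by all patients, the seed $\xi$ is drawn separately for each patient, and all seeds are independent of the data. Deterministic scores, such as the output of a linear or deep Cox model, are a special case. The *kernel* of $r$ is the antisymmetric function
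$$A_r(x,x')=\mathbb E\,\operatorname{sgn}\big(r(x,\omega,\xi)-r(x',\omega,\xi')\big).$$
The *advantage* of $r$, also known as Somers' $D$, is
$$D(r)=\mathbb E_\Pi[A_r(X,X')].$$
Harrell's C-index (Harrell et al., 1982), with tied scores counting one half, equals $(1+D(r))/2$.

### 2.2 Concordance for a Group

Let $G_1,\dots,G_k\subseteq\mathcal X$ be groups with indicator functions $g_1,\dots,g_k$. A *cell* is a maximal set on which all the $g_j$ are constant. Put
$$z_j(x,x')=g_j(x)g_j(x'),$$
and assume throughout that $\mathbb E_\Pi z_j>0$. The *within-group advantage* is
$$D_j(r)=\frac{\mathbb E_\Pi[z_jA_r]}{\mathbb E_\Pi[z_j]}.$$
Thus $(1+D_j(r))/2$ is the C-index obtained by evaluating $r$ on group $j$ alone.

The *population-referenced advantage* compares each member of the group with everyone:
$$\widetilde D_j(r)=\frac{\mathbb E_\Pi[(g_j(X)+g_j(X'))A_r]}{\mathbb E_\Pi[g_j(X)+g_j(X')]}.$$
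Apart from the handling of tied observed times, $(1+\widetilde D_j(r))/2$ is the concordance fraction of Zhang and Weiss (2022). The sample splitting loss of Hu and Chen (2024) also takes its reference patients from the whole population.

### 2.3 Distributionally Robust Optimization

DRO over the groups maximizes $\min_jD_j(r)$. To separate conflict between groups from the difficulty of any one group, we assume that each group has a score $r_j$ with $D_j(r_j)\ge\gamma$. We then define
$$v(k,\gamma)=\inf\ \sup_r\ \min_{j\in[k]}D_j(r),$$
where the infimum is over all survival distributions and all $k$ groups that satisfy this assumption. If the groups never conflicted, $v(k,\gamma)$ would equal $\gamma$.

## 3. Converting Group-Specific Scores into One Score

### 3.1 Thinned Scores

Our constructions use three operations. Reversing a score changes the sign of its kernel. Choosing among several scores with the shared seed, which we call a *mixture*, averages their kernels.

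The third operation is *thinning*. Given $u:\mathcal X\to[0,1]$, first map $r$ into $(0,1)$ by a strictly increasing function. A patient with covariates $x$ keeps this score with probability $u(x)$, and otherwise receives $0$ or $1$ by a private fair coin. Calling the result $r[u]$, we have
$$A_{r[u]}(x,x')=u(x)u(x')A_r(x,x').\tag{1}$$
In particular, $r[\mathbf 1_I]$ follows $r$ inside the set $I$ and is neutral on all other pairs.

### 3.2 The Worst-Group Guarantee and Its Optimality

**Theorem 1.** *Let $k\ge1$ and $2^{-k}\le\gamma\le1$.*

*(a) There is an integer $d=O(\sqrt{k\log(2/\gamma)})$, depending only on $k$ and $\gamma$, with the following property. Suppose that $D_j(r_j)\ge\gamma$ for all $j$. Let $\mathcal F$ consist of the scores $\pm r_j[\mathbf 1_I]$, where $j\in[k]$ and $I$ is an intersection of at most $d+1$ groups. Then some mixture $r$ of scores in $\mathcal F$ satisfies*
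$$\min_jD_j(r)\ \ge\ v_0:=\frac{\gamma}{2k(8e)^d}.$$

*(b) For every $\eta\in(0,1)$ there are $c_\eta>0$ and $k_\eta$ such that the following holds for $k\ge k_\eta$, $\gamma\le1-\eta$, and $\alpha\in(0,1)$. There is a survival distribution with covariate-dependent censoring, and there are $k$ groups of probability at least $\alpha$, such that each group has a deterministic score with $D_j(r_j)\ge\gamma$, yet every score $r$ satisfies*
$$\min_jD_j(r)\le\exp\Big(-c_\eta\sqrt{k\log(2/\gamma)}\Big).$$

*Consequently, for $k\ge k_\eta$ and $2^{-k}\le\gamma\le1-\eta$,*
$$v(k,\gamma)=\exp\Big(-\Theta_\eta\big(\sqrt{k\log(2/\gamma)}\big)\Big).$$

The proof is in Appendix B. The idea of part (a) is as follows. By the minimax theorem, it suffices to do well on any weighted average of the groups. For this it would be enough to order the groups and let each pair be judged by the first group that contains both patients. That rule is not a ranking. It can, however, be approximated by a polynomial in $z_1,\dots,z_k$, and by (1) each monomial gives a ranking.

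The groups in part (b) are large. The bound therefore also applies to DRO over all subpopulations of probability at least $\alpha$, when each is evaluated by its own C-index.

Some restriction such as $\gamma\le1-\eta$ is necessary. If $\gamma=1$, the uniform mixture of the scores $r_j[g_j]$ has advantage at least $1/k$ in every group.

### 3.3 A Finite-Sample Procedure

Part (a) suggests a post-processing method. Fit deterministic scores $r_1,\dots,r_k$ on training data. Divide a separate validation set into disjoint pairs. The comparable pairs inside $G_j$ are independent draws from $\Pi(\cdot\mid z_j=1)$, and averaging $A_f$ over them gives an estimate $\widehat D_j(f)$ for each $f\in\mathcal F$. Then solve the linear program
$$\max_w\ \min_{j\in[k]}\ \sum_{f\in\mathcal F}w_f\widehat D_j(f)\tag{2}$$
over probability vectors $w$.

**Corollary 2.** *In the setting of Theorem 1(a), suppose that each $\widehat D_j$ uses at least $32v_0^{-2}\log(2k|\mathcal F|/\delta)$ independent pairs. With probability at least $1-\delta$, the mixture that solves (2) has advantage at least $v_0/2$ in every group.*

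*Proof.* By Hoeffding's inequality and a union bound, all $k|\mathcal F|$ estimates are within $v_0/4$ of their means. Apply this once to the mixture from Theorem 1(a) and once to the solution of (2). ∎

## 4. The Exact Rate of the Accuracy–Fairness Tradeoff

We now impose a much weaker requirement. A score *does no harm* if $D_j(r)\ge0$ for all $j$, so that no group is ranked worse than by chance. We ask how much overall accuracy survives.

**Theorem 3.** *Let $k\ge1$ and $\rho=\sqrt3/2$.*

*(a) For every survival distribution, every $k$ groups, and every score $r$, some mixture $r'$ of thinned copies of $\pm r$ does no harm and satisfies*
$$D(r')\ge\tfrac1{20}\,\rho^kD(r).$$

*(b) For all $\varepsilon,\alpha\in(0,1)$ there is a survival distribution with covariate-dependent censoring, and there are $k$ groups of probability at least $\alpha$, such that a deterministic score $r_0$ has $D(r_0)\ge1-\varepsilon$, while every score $r$ that does no harm satisfies*
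$$D(r)\le(k+2)\rho^k.$$

*(c) For every $\alpha\in(0,1)$ there is an uncensored survival distribution, and there are $k$ groups of probability at least $\alpha$, such that a deterministic score $r_0$ has $D(r_0)>0$, while every score $r$ that does no harm satisfies*
$$D(r)\le(k+2)\rho^kD(r_0).$$

The proof is in Appendix C. The fraction of the overall advantage that can always be kept therefore decays with base exactly $\sqrt3/2$, whether or not censoring is allowed.

## 5. Using the Whole Population as the Reference Set

The picture changes when $D_j$ is replaced by $\widetilde D_j$.

**Theorem 4.** *The following hold for every survival distribution and every $k$ groups.*

*(a) If $\widetilde D_j(r_j)\ge\gamma>0$ for all $j$, then some score $r$ has $\min_j\widetilde D_j(r)\ge\gamma/(6k)$.*

*(b) Every score $r$ has a thinning $r[u]$ with $D(r[u])\ge D(r)$ and $\widetilde D_j(r[u])\ge0$ for all $j$.*

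The proof is in Appendix D, where we also show that some polynomial loss in part (a) is unavoidable.

The difference lies in how weights on groups become weights on pairs. Population-referenced comparisons give a pair a weight $w(x)+w(x')$, in which the two patients appear separately. Within-group comparisons give it the weight $\sum_j\lambda_jz_j(x,x')$, which records whether the two patients share a group.

This is a structural reason to favor the reference set used by Hu and Chen (2024). We do not claim that their training algorithm attains these bounds. The two criteria also measure different things: a large $\widetilde D_j$ need not mean that the members of group $j$ are well ordered among themselves.

## 6. Discussion

We have shown that coupling alone can make fairness across overlapping groups very costly, and we have found the worst-case rates. The results are asymptotic in $k$ and say little about a handful of groups.

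**The role of censoring.** In Theorems 1(b) and 3(b), events are very rare, and censoring determines which patients are compared. Some censoring is necessary. Suppose that there is none and that survival times are continuous. Put $m(x,x')=\mathbb E[\operatorname{sgn}(T'-T)\mid x,x']$. Ranking patients by independent draws from their survival distributions, as in Singh et al. (2021), has kernel $m$. Its advantage in a group is $\mathbb E\,m^2\ge(\mathbb E|m|)^2\ge\gamma^2$. For the same reason, $D(r_0)$ must be exponentially small in Theorem 3(c). That part is the relevant negative result for indices that correct for censoring.

**Proportional hazards and time-dependent scores.** If a continuous-time Cox model is correct, its score maximizes every $D_j$, so the conflict requires a departure from proportional hazards. Our negative results also do not cover indices that let the ordering change with time (Gandy and Matcham, 2022). They concern settings in which one list must be produced.

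**Shared randomness.** A mixture gives a guarantee on average over the shared seed. If the base scores use no shared seed, it can be removed. By Carathéodory's theorem, our mixtures need at most $k+2$ components, say with weights $w_t$. Assign each patient privately to tier $t$ with probability proportional to $\sqrt{w_t}$. Rank first by tier, and within tier $t$ by the $t$-th component. Comparisons across tiers cancel, so the kernel is that of the mixture divided by $(\sum_t\sqrt{w_t})^2\le k+2$.

**Other ranking problems.** The proofs use survival analysis only through the law $\Pi$ of an ordered pair. The same rates hold for learning to rank from an arbitrary distribution of pairwise preferences.

**Open questions.** We do not know the order of $\log v(k,\gamma)$ when $\gamma$ tends to $1$ with $k$. Nor do we know how the rates improve under a lower bound on the probability that a pair is comparable. The exact polynomial factors in Theorems 3 and 4 are also open.

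## Appendix A. Two Tools for Building Hard Instances

The first lemma lets us design $\Pi$ directly. Part (b) is in the spirit of McGarvey (1953).

**Lemma 5.** *Let $P$ be a fully supported distribution on a finite set $\mathcal X$, and let $\Pi^\circ$ be a distribution on ordered pairs of distinct elements of $\mathcal X$.*

*(a) There are survival distributions with covariate law $P$ for which $\Pi$ is arbitrarily close to $\Pi^\circ$ in total variation.*

*(b) There are an uncensored survival distribution with covariate law $P$ and a constant $\kappa>0$ such that $\mathbb E_\Pi F=\kappa\,\mathbb E_{\Pi^\circ}F$ for every antisymmetric $F$.*

*Proof.* List the support of $\Pi^\circ$ as $(x_\ell,y_\ell)$, with probabilities $\pi_\ell$, for $\ell\in[L]$.

(a) Fix $\theta\in(0,1)$. Let $C$ take values in $\{\frac12,\frac32,\dots,L+\frac12\}$, with
$$\mathbb P(C>\ell\mid x)=\theta^{\,\ell+\mathbf 1\{x\ne y_\ell\}}\qquad(\ell\in[L]).$$
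This is nonincreasing in $\ell$, so it defines a distribution. For small $\tau>0$, let
$$\mathbb P(T=\ell\mid x)=\frac{\tau\pi_\ell\,\mathbf 1\{x=x_\ell\}}{P(x_\ell)P(y_\ell)\theta^{2\ell+1}}\qquad(\ell\in[L]).$$
Put the remaining mass of $T$ at $L+1$, where it is always censored. Then
$$\mathbb P(X=x,\,X'=y,\,\Delta=1,\,Y=\ell<Y')=\tau\pi_\ell\mathbf 1\{x=x_\ell\}\frac{P(y)}{P(y_\ell)}\,\theta^{\mathbf 1\{y\ne y_\ell\}}\,\mathbb P(T>\ell\mid y).$$
Sum over $\ell$, divide by $\tau$, and let $\tau\to0$ and then $\theta\to0$. The limit is $\Pi^\circ(x,y)$.

(b) Let $T$ be a uniformly random $\ell\in[L]$ plus an offset. Given $\ell$, the offset is:

- $0.4$ for covariate value $x_\ell$;
- $0.6$ with probability $(1+t_\ell)/2$, and otherwise $0.3$, for $y_\ell$;
- $0.1$ or $0.9$ with equal probability for every other value.

Here $t_\ell=\tau\pi_\ell/(P(x_\ell)P(y_\ell))$, with $\tau>0$ small enough that all $t_\ell\le1$.

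In $\mathbb E[\operatorname{sgn}(T'-T)\mid x,y]$, the contributions from unequal values of $\ell$ cancel. A common value $\ell$ contributes $t_\ell/L^2$ to the pair $(x_\ell,y_\ell)$, its negative to the reversed pair, and zero to all other pairs. Hence
$$\mathbb E[\mathbf 1\{T<T'\}F(X,X')]=\tau L^{-2}\,\mathbb E_{\Pi^\circ}F$$
for antisymmetric $F$. Divide by $\mathbb P(T<T')$. ∎

Whenever we apply Lemma 5, we may first add a covariate value that belongs to every group, occurs in no pair of $\Pi^\circ$, and has probability $\alpha$. Every group then has probability at least $\alpha$.

The second lemma is a standard dyadic bound.

**Lemma 6.** *Let $\mathcal L$ and $\mathcal R$ be disjoint finite sets carrying positive probability vectors $p$ and $q$. Let $\Psi$ be a real $\mathcal L\times\mathcal R$ matrix, and let $\sigma$ be the operator norm of the matrix $\big(\Psi(x,y)/\sqrt{p(x)q(y)}\big)$. Then every score $r$ satisfies*
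$$\sum_{x,y}\Psi(x,y)A_r(x,y)\le\sigma\,\big\lceil\log_2(|\mathcal L|+|\mathcal R|)\big\rceil.$$

*Proof.* Draw the shared seed and one private seed for each element. By averaging, we may then assume that $r$ is deterministic. Encode its distinct values, in order, by binary strings of length $\lceil\log_2(|\mathcal L|+|\mathcal R|)\rceil$.

The pairs whose strings first differ at a given position form rectangles $S_i\times T_i$ on which $A_r$ is constant. The sets $S_i$ are disjoint, and so are the sets $T_i$. These pairs contribute at most $\sigma\sum_i\sqrt{p(S_i)q(T_i)}\le\sigma$. Sum over the positions. ∎

To describe our instances we use the following convention. Given a real matrix $\Psi$ and a positive matrix $W$ on $\mathcal L\times\mathcal R$, the *pair weights of $\Psi/W$* assign weight $|\Psi(x,y)|/W(x,y)$ to the ordered pair $(x,y)$ if $\Psi(x,y)>0$, and to $(y,x)$ if $\Psi(x,y)<0$. The weighted sum of an antisymmetric $F$ is then $\sum_{x,y}\Psi F/W$.

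## Appendix B. Proof of Theorem 1

The proof rests on two lemmas about polynomials, which we prove in Sections B.3 and B.4.

**Lemma 7.** *For $k\ge1$ and $2^{-k}\le\gamma\le1$, there are an integer $d=O(\sqrt{k\log(2/\gamma)})$ and a polynomial $p$ of degree at most $d$ such that*
$$p(0)=1,\qquad\sum_{u=1}^k|p(u)|\le\gamma/2.$$
*For each $j\le k$, the coefficients of $p(z_1+\dots+z_j)$, as a polynomial in $z_1,\dots,z_j$, have absolute values summing to at most $(8e)^d$.*

**Lemma 8.** *For $\eta\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$ and $2^{-k}\le\gamma\le1-\eta$. There are positive integers $b,n,d$ with $1+4bn\le k$ and $d\ge c\sqrt{k\log(2/\gamma)}$, and a function $\psi:\{0,\dots,n\}\to\mathbb R$, such that:*

1. *$\sum_w|\psi(w)|=1$;*
2. *$\sum_w\psi(w)p(w)=0$ for every polynomial $p$ of degree less than $d$;*
3. *$\sum_w\psi(w)\,\dfrac{1-bw}{1+bw}>\gamma$.*

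### B.1 Proof of Part (a)

By the minimax theorem, it suffices to find, for each probability vector $\mu$ on $[k]$, a score $f\in\mathcal F$ with $\sum_j\mu_jD_j(f)\ge v_0$. By continuity we may assume that all $\mu_j>0$. Put
$$\lambda_j=\frac{\mu_j}{\mathbb E_\Pi z_j},\qquad W=\sum_j\lambda_jz_j,\qquad d\nu=W\,d\Pi.$$
Then $\nu$ is a probability measure, and $\sum_j\mu_jD_j(f)=\mathbb E_\nu A_f$ for every score $f$. The hypothesis gives
$$\mathbb E_\nu\Big[\sum_j\frac{\lambda_jz_j}{W}A_{r_j}\Big]=\sum_j\mu_jD_j(r_j)\ge\gamma.\tag{3}$$

Order the groups by independent exponential random variables with rates $\lambda_j$. For a pair with $W>0$, the probability that $j$ is the first group containing both patients is $\lambda_jz_j/W$. By (3), some fixed order therefore satisfies
$$\mathbb E_\nu[A^{\mathrm{first}}]\ge\gamma,$$
where $A^{\mathrm{first}}$ equals $A_{r_j}$ for the first $j$ in that order with $z_j=1$. Relabel the groups so that this order is $1,\dots,k$.

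With $p$ from Lemma 7, define
$$B=\sum_{j=1}^kz_j\,p(z_1+\dots+z_{j-1})\,A_{r_j}.$$
The groups containing a given pair receive the coefficients $p(0),p(1),p(2),\dots$ in turn. Hence $|B-A^{\mathrm{first}}|\le\gamma/2$, and $\mathbb E_\nu B\ge\gamma/2$.

Now expand $B$ into monomials. Each monomial in the $z_j$ equals $\mathbf 1_I(x)\mathbf 1_I(x')$ for an intersection $I$ of at most $d+1$ groups. By (1), $B$ is a nonnegative combination of kernels of scores in $\mathcal F$, with total coefficient at most $k(8e)^d$. One of these scores has $\mathbb E_\nu A_f\ge\gamma/(2k(8e)^d)$. ∎

### B.2 Proof of Part (b)

Take $b,n,d,\psi$ from Lemma 8.

**A matrix on which every ranking is weak.** Let $\mathcal L$ consist of the tuples $x=(x_1,\dots,x_n)$ of two-element subsets of $[4]$, and let $\mathcal R=[4]^n$. For $(x,y)\in\mathcal L\times\mathcal R$, put $s_i=\mathbf 1\{y_i\in x_i\}$ and $|s|=\sum_is_i$. Each $s\in\{0,1\}^n$ arises from exactly $12^n$ pairs. Define
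$$\phi(s)=\psi(|s|)\Big/\binom n{|s|},\qquad\Psi(x,y)=12^{-n}\phi(s).$$
Then $\sum|\Psi|=1$.

For $S\subseteq[n]$, let $c_S=\sum_s\phi(s)\prod_{i\in S}(-1)^{s_i}$, so that $|c_S|\le1$. The average of $\prod_{i\in S}(-1)^{s_i}$ over $|s|=w$ is a polynomial in $w$ of degree at most $|S|$. Hence $c_S=0$ when $|S|<d$.

Let $E_0$ be the $6\times4$ all-ones matrix, and let $E_1$ be the $6\times4$ matrix with entries $(-1)^{s_i}$. Fourier inversion gives
$$24^{n/2}\,\Psi=\sum_{S\subseteq[n]}c_S\bigotimes_{i=1}^n\frac{E_{\mathbf 1\{i\in S\}}}{\sqrt{24}}.$$
All row and column sums of $E_1$ vanish. The summands therefore have mutually orthogonal row spaces and mutually orthogonal column spaces, and the norm of the sum is the largest norm of a summand.

We have $\|E_0\|=\sqrt{24}$. The matrix $E_1^\top E_1$ has diagonal entries $6$ and off-diagonal entries $-2$, so $\|E_1\|=\sqrt8$. It follows that $\|24^{n/2}\Psi\|\le3^{-d/2}$. Lemma 6 with uniform $p$ and $q$ now gives, for every score $r$,
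$$\sum_{x,y}\Psi A_r\le4n\,3^{-d/2}\le k\,3^{-d/2}.\tag{4}$$

**The groups.** We first define $k$ labeled subsets of $\mathcal L\cup\mathcal R$:

- One *special* subset is all of $\mathcal L\cup\mathcal R$.
- For each $(i,t)\in[n]\times[4]$, there are $b$ subsets equal to $\{x:t\in x_i\}\cup\{y:y_i=t\}$.
- The remaining subsets are empty.

The two members of a pair $(x,y)$ lie together in exactly $W(x,y)=1+b|s|$ of these subsets. Give $\mathcal L\cup\mathcal R$ the pair weights of $\Psi/W$.

Take $k$ disjoint copies of this structure, with the labels shifted cyclically from one copy to the next. Let $G_j$ be the union of the subsets labeled $j$. Each group then plays each of the $k$ roles exactly once. Let $\Pi^\circ$ be proportional to the pair weights on the union of the copies.

**The advantages under $\Pi^\circ$.** The total weight of the pairs inside any one group is $\sum W\cdot|\Psi|/W=1$.

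Let $r_j$ rank $\mathcal L$ above $\mathcal R$ in the copy where $G_j$ is special, and $\mathcal R$ above $\mathcal L$ in the other copies. Then
$$D_j(r_j)=\sum_{x,y}\Psi(x,y)\,\frac{1-b|s|}{1+b|s|}=\sum_w\psi(w)\frac{1-bw}{1+bw}>\gamma.$$

For an arbitrary score $r$, the sum $\sum_jD_j(r)$ counts each pair $W$ times. It therefore equals the sum over the $k$ copies of $\sum\Psi A_r$. By (4),
$$\min_jD_j(r)\le k\,3^{-d/2}.$$

**Passing to a survival distribution.** At $\Pi^\circ$, each $D_j(r)$ is continuous in $\Pi$, uniformly in $r$. By Lemma 5(a), some survival distribution has $D_j(r_j)\ge\gamma$ for all $j$ and $\min_jD_j(r)\le2k\,3^{-d/2}$ for all $r$. Since $d\ge c\sqrt{k\log(2/\gamma)}$, the factor $2k$ is absorbed into the exponent for large $k$. This proves part (b).

The final claim of the theorem follows because $\log(2k/\gamma)=O(\sqrt{k\log(2/\gamma)})$ when $\gamma\ge2^{-k}$. ∎

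### B.3 Proof of Lemma 7

We use the following published result. It is the univariate form, obtained by symmetrization, of the approximate degree of OR.

**Proposition 9** (Buhrman et al., 1999; see also de Wolf, 2008). *For $N\ge1$ and $0<\varepsilon\le1/3$, let $d(N,\varepsilon)$ be the least degree of a real polynomial $Q$ with $Q(0)=1$ and $|Q(u)|\le\varepsilon$ for all $u\in[N]$. Then, with absolute constants,*
$$d(N,\varepsilon)=\Theta\big(\min\{N,\sqrt{N\log(1/\varepsilon)}\}\big).$$

We also need a damping factor. Let $m=\lceil\sqrt N\rceil$, let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
$$J_N(u)=\frac{N\big(1-\mathsf T_m(1-2u/N)\big)}{2m^2u}.$$
Since $\mathsf T_m(1)=1$, this is a polynomial of degree $m-1\le\sqrt N$. From $\mathsf T_m'(1)=m^2$ and $|\mathsf T_m|\le1$ on $[-1,1]$, we get
$$J_N(0)=1,\qquad|J_N(u)|\le1/u\quad(1\le u\le N).\tag{5}$$

Let $Q$ attain $d(k,\gamma/4)$, and put $p=QJ_k^2$. Then $p(0)=1$ and
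$$\sum_{u=1}^k|p(u)|\le\frac\gamma4\cdot\frac{\pi^2}6<\frac\gamma2.$$
If $p$ has degree greater than $k$, replace it by its interpolant on $\{0,\dots,k\}$. Its degree is then at most an integer $d\in[k]$ with $d=O(\sqrt{k\log(2/\gamma)})$.

To bound the coefficients, put $h=\lfloor k/d\rfloor\ge k/(2d)$ and interpolate at $0,h,\dots,dh$:
$$p(u)=\sum_{a=0}^dp(ah)\prod_{i\ne a}\frac{u-ih}{(a-i)h}.$$
After substituting $u=z_1+\dots+z_j$, each factor $u-ih$ has absolute coefficient sum at most $2k$. Since $|p(ah)|\le1$, the total is at most
$$\Big(\frac{2k}h\Big)^d\sum_{a=0}^d\frac1{a!\,(d-a)!}\le\frac{(4d)^d\,2^d}{d!}\le(8e)^d.\qquad∎$$

### B.4 Proof of Lemma 8

For a positive integer $b$, put $n=\lfloor(k-1)/(4b)\rfloor$ and $f_b(w)=(1-bw)/(1+bw)$. Let $p$ be a polynomial of least degree $d$ with $|p-f_b|\le\gamma$ on $\{0,\dots,n\}$.

The distance, in the maximum norm, from $f_b$ to the polynomials of degree less than $d$ exceeds $\gamma$. Linear programming duality then gives a function $\psi$ with the three stated properties. It remains to choose $b$ so that $d$ is large. Let $\gamma_0\le1/3$ be an absolute constant fixed in the first case below.

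**Case 1: $\gamma\le\gamma_0$.** Take $b=1$, so that $f_1(u-1)+1=2/u$. The polynomial
$$Q(u)=1-\tfrac u2\big(p(u-1)+1\big)$$
has $Q(0)=1$ and $|Q(u)|\le u\gamma/2$ for $u\in[n+1]$. By (5), $QJ_{n+1}$ is admissible in Proposition 9 with $N=n+1$ and $\varepsilon=\gamma$.

Since $k/4\le n+1\le k$ and $\log(1/\gamma)\le k$, there is an absolute constant $c'>0$ with
$$d\ge c'\sqrt{k\log(1/\gamma)}-2\sqrt k.$$
Choose $\gamma_0$ so that $c'\sqrt{\log(1/\gamma_0)}\ge4$. Then $d\ge\frac{c'}2\sqrt{k\log(1/\gamma)}$, which has the required order.

**Case 2: $\gamma_0<\gamma\le1-\eta$.** Take $b=\lceil2/\eta\rceil$, so that $f_b(1)\le-1+\eta$. Then $p(0)\ge\eta$, $p(1)\le0$, and $|p|\le2$ on $\{0,\dots,n\}$.

We argue as in Nisan and Szegedy (1994). Let $M$ be the maximum of $|p'|$ on $[0,n]$. Then $M\ge\eta$, and $|p|\le2+M/2$ on $[0,n]$. Markov's inequality for polynomials gives $M\le(2d^2/n)(2+M/2)$, so
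$$d^2\ge\frac{nM}{4+M}\ge\frac{n\eta}5.$$
For large $k$ we have $n\ge k/(8b)$. Since $\log(2/\gamma)\le\log(2/\gamma_0)$, the claim follows. ∎

## Appendix C. Proof of Theorem 3

We write $(u\otimes v)(x,x')=u(x)v(x')$. We use Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979), in the following dual form. *If $(a_S)$ and $(b_T)$ are finite families of vectors of norm at most $1$ in a real Hilbert space, then the matrix $\frac12\langle a_S,b_T\rangle$ is a convex combination of matrices $u_Sv_T$ with all $u_S,v_T\in\{-1,1\}$.*

**Lemma 10.** *Let $\lambda_1,\dots,\lambda_k\ge0$ and $W=1+\sum_j\lambda_jz_j$. For every score $r$, the function $\rho^kA_r/(20W)$ is the kernel of a mixture of scores $\pm r[\mathbf 1_I]$, where each $I$ is a union of cells.*

*Proof.* We have
$$\frac1W=\int_0^\infty e^{-t}\prod_{j=1}^k\Big[e^{-t\lambda_j}+(1-e^{-t\lambda_j})(1-z_j)\Big]dt.$$
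So $1/W$ is a convex combination of the products $\prod_{j\in R}(1-z_j)$ over $R\subseteq[k]$.

Let $a_1,b_0,a_0,b_1$ be unit vectors in the plane at angles $0^\circ,30^\circ,60^\circ,90^\circ$. Then $\langle a_s,b_t\rangle=\rho(1-st)$ for $s,t\in\{0,1\}$, and hence
$$\rho^k\prod_{j\in R}\big(1-z_j(x,x')\big)=\Big\langle\rho^{k-|R|}\bigotimes_{j\in R}a_{g_j(x)},\ \bigotimes_{j\in R}b_{g_j(x')}\Big\rangle.$$
By Grothendieck's inequality, $\rho^k/(2W)$ is a convex combination of functions $u\otimes v$, where $u$ and $v$ take values in $\{-1,1\}$ and are constant on cells. Since $W$ is symmetric, we may replace each $u\otimes v$ by $(u\otimes v+v\otimes u)/2$.

Put $E=\{u=v\}$ and $F=\{u=-v\}$. The symmetrized function equals $u\otimes u$ on $E\times E$, equals $-u\otimes u$ on $F\times F$, and vanishes elsewhere. With $E_\pm=E\cap\{u=\pm1\}$, its part on $E\times E$ is
$$2\,\mathbf 1_{E_+}\otimes\mathbf 1_{E_+}+2\,\mathbf 1_{E_-}\otimes\mathbf 1_{E_-}-\mathbf 1_E\otimes\mathbf 1_E,$$
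and the part on $F\times F$ is analogous. The absolute coefficients sum to $10$. Divide by $10$, multiply by $A_r$, and apply (1). ∎

### C.1 Proof of Part (a)

Let $K\subset\mathbb R^{k+1}$ be the set of vectors
$$\big(\mathbb E_\Pi A,\ \mathbb E_\Pi[z_1A],\ \dots,\ \mathbb E_\Pi[z_kA]\big),$$
where $A$ ranges over the kernels of mixtures of the scores in Lemma 10. This is a polytope. Put $t=\rho^kD(r)/20$. We must show that $K$ meets the set $\{y:y_0\ge t,\ y_1,\dots,y_k\ge0\}$.

Suppose not. Strict separation gives $\lambda_0,\dots,\lambda_k\ge0$ with
$$\max_{y\in K}\sum_{j=0}^k\lambda_jy_j<\lambda_0t.$$
The inequality survives a small increase of $\lambda_0$, so we may assume $\lambda_0>0$ and rescale to $\lambda_0=1$. It then says that $\mathbb E_\Pi[WA]<t$ for all these kernels $A$. But the kernel from Lemma 10 has $\mathbb E_\Pi[WA]=t$, a contradiction. ∎

### C.2 Proof of Parts (b) and (c)

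Let $\mathcal L$ and $\mathcal R$ be disjoint copies of $\{0,1\}^k$. Let $G_j$ consist of the elements of either copy whose $j$-th coordinate is $1$. Put
$$\Psi=\begin{pmatrix}1/3&1/3\\1/3&-1/6\end{pmatrix}^{\otimes k},\qquad p=q=(2/3,\,1/3)^{\otimes k}.$$
The normalized matrix in Lemma 6 is the $k$-th tensor power of
$$\begin{pmatrix}1/2&1/\sqrt2\\1/\sqrt2&-1/2\end{pmatrix},$$
whose eigenvalues are $\pm\rho$. Hence $\sum\Psi A_r\le(k+1)\rho^k$ for every score $r$.

For $\lambda>0$, put $W=1+\lambda\sum_jz_j$. Let $\Pi^\circ$ be the pair weights of $\Psi/W$ divided by their total $Z$.

On the pairs that share no group, $W=1$ and $\Psi$ is positive with sum $1$. All other pairs have total weight at most $\beta=(7/6)^k/(1+\lambda)$. Thus $1\le Z\le1+\beta$. The score $r_0$ that ranks $\mathcal L$ above $\mathcal R$ satisfies
$$\mathbb E_{\Pi^\circ}A_{r_0}\ge\frac{1-\beta}{1+\beta},\tag{6}$$
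while every score $r$ satisfies
$$\mathbb E_{\Pi^\circ}[WA_r]=\frac1Z\sum\Psi A_r\le(k+1)\rho^k.\tag{7}$$
Under any survival distribution, a score that does no harm satisfies
$$D(r)\le D(r)+\lambda\sum_j\mathbb E_\Pi[z_jA_r]=\mathbb E_\Pi[WA_r].\tag{8}$$

For part (b), fix $\lambda$ so that the right side of (6) exceeds $1-\varepsilon$. By Lemma 5(a), choose $\Pi$ close enough to $\Pi^\circ$ that $D(r_0)\ge1-\varepsilon$ and $\mathbb E_\Pi[WA_r]\le(k+2)\rho^k$ for all $r$. Then apply (8).

For part (c), fix $\lambda$ so that the right side of (6) is at least $(k+1)/(k+2)$, and apply Lemma 5(b). Both $A_{r_0}$ and $WA_r$ are antisymmetric. By (6)–(8), every score that does no harm satisfies
$$D(r)\le\kappa(k+1)\rho^k\le(k+2)\rho^kD(r_0).\qquad∎$$

## Appendix D. Proof of Theorem 4

**Part (a).** Consider the scores $\pm r_j[u]$, where $u:\mathcal X\to[0,1]$ is constant on cells. Their vectors $(\widetilde D_1,\dots,\widetilde D_k)$ form a compact set. By the minimax theorem, it suffices to find one such score $f$ with $\sum_i\mu_i\widetilde D_i(f)\ge\gamma/(6k)$ for each probability vector $\mu$.

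Put $\lambda_i=\mu_i/\mathbb E_\Pi[g_i(X)+g_i(X')]$ and $w=\sum_i\lambda_ig_i$. Then
$$\sum_i\mu_i\widetilde D_i(f)=\Lambda(A_f),\qquad\text{where}\quad\Lambda(A)=\mathbb E_\Pi\big[(w(X)+w(X'))A\big].$$
Choose $j$ with $\mu_j\ge1/k$, and define
$$B(x,x')=\frac{\lambda_j\,(g_j(x)+g_j(x'))}{w(x)+w(x')},$$
with $0/0=0$. Then $\Lambda(BA_{r_j})=\mu_j\widetilde D_j(r_j)\ge\gamma/k$.

For $t\ge0$, let $a_t=g_je^{-t(w-\lambda_j)}$ and $b_t=e^{-tw}$. Both take values in $[0,1]$, because $w\ge\lambda_j$ on $G_j$. We have
$$B=\int_0^\infty\lambda_je^{-t\lambda_j}\,(a_t\otimes b_t+b_t\otimes a_t)\,dt$$
and
$$a\otimes b+b\otimes a=4\,\tfrac{a+b}2\otimes\tfrac{a+b}2-a\otimes a-b\otimes b.$$
By (1), $BA_{r_j}/6$ is an average of kernels of scores $\pm r_j[u]$. One of these scores has $\Lambda(A_f)\ge\gamma/(6k)$.

**Part (b).** Let $u$ maximize $D(r[u])$ over functions $u:\mathcal X\to[0,1]$ that are constant on cells. A maximizer exists by compactness. Since $u\equiv1$ is allowed, $D(r[u])\ge D(r)$.

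The function $(1-\varepsilon g_j)u$ is also allowed for $\varepsilon\in[0,1]$. The derivative of its objective at $\varepsilon=0$ is
$$-\mathbb E_\Pi\big[(g_j(X)+g_j(X'))A_{r[u]}\big],$$
and this must be at most zero. Hence $\widetilde D_j(r[u])\ge0$. ∎

**A polynomial loss is necessary in part (a).** Let $k=2N$ be a power of two, and let $\Psi$ be an $N\times N$ Hadamard matrix divided by $N^2$. Use its pair weights with $W=1$, and make each of the $k$ covariate values a group.

Each group has a score with $\widetilde D_j=1$, obtained by placing every other value on the correct side of it. For any single score, the average of the $\widetilde D_j$ equals $\sum\Psi A_r$, which is at most $\sqrt{2/k}\,\log_2k$ by Lemma 6. Lemma 5(a) transfers this example to a survival distribution with arbitrarily small error.
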